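# The Exact Resolution Threshold for $L_1$ Wavelet Density Estimation from Ergodic Continuous Time Processes with Absolutely Continuous Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fine the resolution of a linear wavelet density estimator may be when a stationary ergodic process in $\mathbb R^d$ is observed on $[0,T]$. The scaling function has compact support, and forecasts of the occupation measure are assumed to become absolutely continuous as the horizon grows. This holds for processes with conditional densities given the past and for absolutely regular processes with a marginal density. With cells of deterministic side $h=2^{-m}\to0$, the estimator is $L_1$ consistent in probability if and only if the time that the path on $[-1,1]$ spends within distance $h$ of $X_0$ is $o(Th^d)$ in probability. A pathwise version covers data-driven levels with $\log m=o(T)$. Weak consistency need not imply strong consistency. We also identify the limit beyond the threshold. Suppose that $h=T^{-\gamma+o(1)}$ and that the occupation measure has a local dimension $D$, almost surely different from $d-1/\gamma$. Then the estimator converges in measure to the density of the part of the process on which $D>d-1/\gamma$. For integrable responses, with forecasts based on the joint past, the regression estimator converges to the regression function of that part, which may differ from the true one.

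**Keywords:** wavelet estimators, density estimation, regression estimation, ergodicity, continuous time processes, occupation measure, local dimension, martingale differences.

**Mathematics Subject Classification:** 62G07; 62G08; 62G20; 60G10.

## 1. INTRODUCTION

Let $\{X_t\}$ be a stationary ergodic process in $\mathbb R^d$ whose marginal law has a density $f$. Given the trajectory on $[0,T]$, the linear wavelet estimator of $f$ at level $m$ is

$$
\widehat f_{T,m}(x)=\frac1{Th^d}\int_0^TK\Big(\frac xh,\frac{X_t}h\Big)\,dt,\qquad h=2^{-m},\tag{1.1}
$$

where $K$ is the projection kernel of a multiresolution analysis. Bouzebda, Didi and El Hajj (2015) studied this estimator and its regression counterpart without mixing conditions, working instead with the conditional densities of $X_t$ given the past up to time $t-\delta$. Their conditions on the level, $Th^d/\log T\to\infty$ or $Th^d\to\infty$, are those appropriate to a sample of $T$ points. A trajectory, however, may visit far more than $T$ cells. This raises two questions. Exactly how fine may the resolution be? And what does (1.1) estimate when the resolution is finer than that?

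For $n$ independent observations the first question has a classical answer. Devroye (1983) proved that the kernel estimator is $L_1$ consistent if and only if $h\to0$ and $nh^d\to\infty$, and that weak and strong consistency are equivalent. Chacón and Rodríguez-Casal (2005) proved universal $L_1$ consistency of wavelet estimators. For ergodic sequences no estimator is always consistent (Adams and Nobel (1998)). Sufficient conditions for consistency from ergodic data were given by Györfi (1981), Györfi and Masry (1990) and, in continuous time, Didi and Louani (2013).

In continuous time the variance is known to depend on the regularity of the paths. Castellana and Leadbetter (1986) found the parametric rate for irregular paths, Leblanc (1995) obtained it for wavelets, and Bosq and Davydov (1999) related it to local time. Intermediate orders appear in Sköld and Hössjer (1999) and Blanke and Bosq (2000), and for multivariate diffusions in Dalalyan and Reiß (2007) and Strauch (2018). These works treat particular classes of processes, mostly through mixing conditions or bounds on bivariate densities. We know of no condition that is necessary and sufficient for a given process, and of no description of the limit when consistency fails.

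Both questions turn out to be governed by the sojourn time

$$
\tau_t(h)=\int_{t-1}^{t+1}\mathbf 1\{|X_s-X_t|\le h\}\,ds .\tag{1.2}
$$

Our only dependence assumption besides ergodicity is that distant forecasts of the occupation measure are nearly absolutely continuous, Condition (A.1) below. Under it, and for deterministic $h\to0$, the estimator is weakly $L_1$ consistent if and only if

$$
\frac{\tau_0(h)}{Th^d}\to0\quad\text{in probability}.\tag{1.3}
$$

No smoothness of $f$, bound on conditional densities or mixing rate is required. Condition (1.3) reduces to $Th^d\to\infty$ for paths that pause, to $Th^{d-1}\to\infty$ for differentiable paths with nonzero velocity, and to $\log(1/h)=o(T)$ for the planar Ornstein–Uhlenbeck process. If the ratio in (1.3) tends to zero on one part of the process and to infinity on the rest, the estimators still converge in measure, but they see only the first part.

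Martingale centering under ergodicity is taken from the papers cited above. We combine it with a telescoping identity for a convex function of the empirical coefficients, in the spirit of the potential arguments of sequential prediction (Cesa-Bianchi and Lugosi (2006)). One identity gives both directions of (1.3). For necessity we also use the positive functions constructed by Walter and Shen (1998).

Section 2 fixes the wavelet notation. Sections 3 and 4 state the results for the density and the regression function, and Section 5 lists what remains open. The proofs are collected in Section 6.

## 2. MULTIRESOLUTION ANALYSIS

We write $|\cdot|$ for the maximum norm and $a\wedge b=\min(a,b)$. The scaling function $\phi$ is a bounded Borel function on $\mathbb R^d$ satisfying the following conditions.

(W.1) It vanishes outside $[-L,L]^d$ for some integer $L$.

(W.2) Its integer translates are orthonormal, and $\sum_{k\in\mathbb Z^d}\phi(x-k)=1$ for every $x$.

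The Haar function and the tensor products of Daubechies (1992) scaling functions are examples. The kernel in (1.1) is

$$
K(u,v)=\sum_{k\in\mathbb Z^d}\phi(u-k)\phi(v-k).
$$

For a function $w$ on $\mathbb R^d$ put

$$
w_k(x)=w(x/h-k),\qquad B(w)=\sup_x\sum_{k\in\mathbb Z^d}|w(x-k)|,
$$

so that $\|w\|_1\le B(w)$. The kernel $K$ is bounded, vanishes for $|u-v|>2L$, and satisfies

$$
\int K(u,v)\,dv=1,\qquad\int|K(u,v)|\,du\le B(\phi)^2.\tag{2.1}
$$

Consequently the projections $P_mg=\sum_k\big(h^{-d}\int\phi_kg\big)\phi_k$ satisfy

$$
\|P_mg-g\|_1\to0\quad\text{as }m\to\infty,\qquad g\in L_1(\mathbb R^d).\tag{2.2}
$$

Indeed, this is immediate for continuous $g$ with compact support, and $P_m$ has norm at most $B(\phi)^2$ on $L_1$.

## 3. MULTIVARIATE DENSITY ESTIMATION

The probability space carries a measurable, measure preserving, ergodic flow $(\theta_t)_{t\in\mathbb R}$, and $(X_t,Y_t)=(X_0,Y_0)\circ\theta_t$. The variable $X_0$ has density $f$. The real response $Y$ is needed only in Section 4 and may be taken constant here. Let $\mathcal G_t$ be the completed $\sigma$-field generated by $\{(X_s,Y_s):s\le t\}$. For an integer $\ell\ge1$, the forecast at time $0$ of the occupation measure of $[\ell-1,\ell]$ is the random probability measure

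$$
\pi_\ell(\cdot)=\mathbb E\Big[\int_{\ell-1}^{\ell}\mathbf 1\{X_t\in\cdot\}\,dt\ \Big|\ \mathcal G_0\Big].
$$

Our standing assumption is the following.

(A.1) The expected mass $s_\ell$ of the Lebesgue singular part of $\pi_\ell$ tends to zero as $\ell\to\infty$.

**Comments on hypotheses.** Condition (A.1) holds in each of three cases.

- For some $\delta>0$, the variable $X_\delta$ has a conditional density given $\mathcal G_0$. Then $s_\ell=0$ for $\ell\ge\delta+1$.
- The process is absolutely regular, at any rate. Then $s_\ell\le\beta(\ell-1)$, where $\beta$ is the mixing coefficient.
- The occupation measure of $[0,1]$ is almost surely absolutely continuous, that is, a local time exists.

Theorems 3.1 and 3.2 also hold with (A.1) replaced by Condition (C.1) of Bouzebda *et al.* (2015); see Remark 6.6. The assumption cannot simply be dropped. Holding each term of an ergodic sequence for one unit of time, with a uniform phase, changes its wavelet estimator by $O(1/T)$ in $L_1$. Without (A.1), Corollary 3.3(a) would therefore contradict Adams and Nobel (1998).

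Define

$$
R_t(T,m)=\frac{\tau_t(h)}{Th^d},\qquad\Lambda(T,m)=\frac1T\int_1^{T-1}\big(1\wedge R_t(T,m)\big)\,dt .
$$

The index $\Lambda(T,m)$ can be computed from the observations. For a deterministic level $m(T)$ we write $h_T=2^{-m(T)}$ and $\widehat f_T=\widehat f_{T,m(T)}$. Weak and strong consistency mean that $\|\widehat f_T-f\|_1\to0$ in probability and almost surely, respectively.

**Theorem 3.1.** *Assume* (A.1), *and let $m(T)\to\infty$ be deterministic. The following statements are equivalent as $T\to\infty$:*

(i) *$\widehat f_T$ is weakly consistent;*

(ii) *$\mathbb E\|\widehat f_T-f\|_1\to0$;*

(iii) *$\tau_0(h_T)/(Th_T^d)\to0$ in probability.*

**Theorem 3.2.** *Assume* (A.1). *With probability one, simultaneously for all sequences $T_i\to\infty$ and $m_i\to\infty$ with $\log m_i=o(T_i)$,*

$$
\|\widehat f_{T_i,m_i}-f\|_1\to0\quad\Longleftrightarrow\quad\Lambda(T_i,m_i)\to0 .
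$$

*In particular, let $m(T)\to\infty$ be deterministic with $\log m(T)=o(T)$. If* (iii) *holds almost surely, then $\widehat f_T$ is strongly consistent.*

The levels in Theorem 3.2 may depend on the data in any way. For instance, the largest $m\le T^2$ with $\Lambda(T,m)\le1/\log T$ gives a strongly consistent estimator. This level tends to infinity because $\Lambda(T,m)\le2^{dm+1}/T$.

To evaluate (iii) for rough paths we use a condition with an exponent $\alpha>0$.

(A.2) There are $c,C>0$ such that, for $0<s\le1$ and $0<h\le1$, the conditional law of $X_s$ given $\mathcal G_0$ has a density bounded by $Cs^{-\alpha d}$, and

$$
\mathbb P(|X_s-X_0|\le h)\ge c\,(1\wedge h^ds^{-\alpha d}).
$$

This implies (A.1). For $0<\alpha<1$ it holds for Gaussian processes with independent coordinates whose spectral densities lie between two positive multiples of $(1+|\lambda|)^{-1-2\alpha}$. For such coordinates the variance of an increment over time $s$ and the prediction error variance at horizon $s$ both have order $s^{2\alpha}$; see Cuzick and DuPreez (1982) for the latter. The Ornstein–Uhlenbeck process has $\alpha=1/2$.

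**Corollary 3.3.** *Assume* (A.1), *and let $m(T)\to\infty$ be deterministic.*

(a) *The condition $Th_T^d\to\infty$ implies strong consistency. It is necessary for weak consistency if and only if $\mathbb P(\tau_0(0)>0)>0$.*

(b) *Suppose that almost every path has a nonzero derivative at almost every time. Then weak consistency is equivalent to $Th_T^{d-1}\to\infty$. For $d\ge2$, so is strong consistency.*

(c) *Under* (A.2), *weak consistency is equivalent to $Th_T^{d-1/\alpha}\to\infty$ if $\alpha d>1$, and to $m(T)=o(T)$ if $\alpha d=1$. It always holds if $\alpha d<1$.*

(d) *Weak consistency holds for every choice of $m(T)\to\infty$ if and only if a local time exists.*

The other half of Devroye's theorem, the equivalence of weak and strong consistency, fails in this setting.

**Proposition 3.4.** *There are a stationary ergodic real process, with $X_t$ uniform on $[0,1)$ and independent of $\{X_s:s\le t-1\}$, and nondecreasing levels $m(T)\to\infty$, such that $\widehat f_T$ is weakly consistent while $\limsup_T\|\widehat f_T-f\|_1\ge1$ almost surely.*

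We now turn to the second question. For an event $A$ put

$$
f_A(x)=f(x)\,\mathbb P(A\mid X_0=x).
$$

**Theorem 3.5.** *Assume* (A.1), *and suppose that the local dimension*

$$
D=\lim_{h\to0}\frac{\log\tau_0(h)}{\log h}
$$

*exists almost surely. Let $m(T)\sim\gamma\log_2T$, where $\gamma>0$ and $\mathbb P(D=d-1/\gamma)=0$. Then, with $A=\{D>d-1/\gamma\}$,*

$$
\int_{\mathbb R^d}1\wedge|\widehat f_T(x)-f_A(x)|\,dx\to0\quad\text{almost surely}.
$$

**Some comments on the results.** The exponents in Corollary 3.3 agree with those suggested by the variance calculations cited in the Introduction. What is new is that they follow from a single necessary and sufficient condition, which also applies when $D$ is random or does not exist. Theorem 3.5 shows that the level acts as a filter on dimension. As $\gamma$ increases, the parts of the trajectory leave the limit in increasing order of dimension, and the mass that remains is $\mathbb P(D>d-1/\gamma)$.

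## 4. MULTIVARIATE REGRESSION ESTIMATION

In this section (A.1) refers to the joint past of $(X,Y)$. Let $\varphi$ be a Borel function, and put

$$
r(x)=\mathbb E[\varphi(Y_0)\mid X_0=x],\qquad H=rf.
$$

For a deterministic level $m(T)$ the estimators are

$$
\widehat H_T(x)=\frac1{Th_T^d}\int_0^T\varphi(Y_t)K\Big(\frac x{h_T},\frac{X_t}{h_T}\Big)dt,\qquad\widehat r_T=\frac{\widehat H_T}{\widehat f_T},
$$

with $\widehat r_T=0$ where $\widehat f_T=0$. We need two conditions.

(N.0) $\mathbb E|\varphi(Y_0)|<\infty$.

(N.1) There is an event $A\in\mathcal G_1$ such that $\tau_0(h_T)/(Th_T^d)$ tends in probability to $0$ on $A$ and to $\infty$ on its complement.

Put $H_A(x)=f(x)\,\mathbb E[\varphi(Y_0)\mathbf 1_A\mid X_0=x]$. On $\{f_A>0\}$ let $r_A=H_A/f_A$. This is the regression function under $\mathbb P(\cdot\mid A)$.

**Theorem 4.1.** *Assume* (A.1), (N.0), (N.1) *and $m(T)\to\infty$. Then, in probability,*

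$$
\int1\wedge|\widehat H_T-H_A|\,dx\to0,\qquad\int\big(1\wedge|\widehat r_T-r_A|\big)f_A\,dx\to0 .
$$

*If $\mathbb P(A)=1$, then also $\|\widehat H_T-H\|_1\to0$ in probability. All these limits hold almost surely if the limits in* (N.1) *do and $\log m(T)=o(T)$. This is the case under the assumptions of Theorem* 3.5, *with $A=\{D>d-1/\gamma\}$.*

Thus (1.3) also gives consistency of the regression estimator. Beyond the threshold that estimator can converge to the wrong function, even for Lipschitz paths with finite range of dependence given their phase.

**Example 4.2.** Let $\xi_j$, $j\in\mathbb Z$, be independent standard Gaussian vectors, and let $V$ be uniform on $[0,2)$ and independent of them. For $t+V=2j+s$ with $0\le s<2$, put

$$
X_t=\xi_j+(s-1)_+(\xi_{j+1}-\xi_j),\qquad Y_t=\mathbf 1\{s\ge1\},\qquad\varphi(y)=y.
$$

The path alternately rests and moves, and $Y$ records which. Condition (A.1) holds because $X_4$ has a conditional density given $\mathcal G_0$. On $\{Y_0=0\}$ we have $\tau_0(0)>0$, and on $\{Y_0=1\}$ the time $\tau_0(h)$ has exact order $h$. Hence $D=Y_0$.

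Let $m(T)\sim\gamma\log_2T$. If $\gamma<1/d$, then $\widehat r_T$ converges to $r$, and $0<r<1$ almost everywhere. If $1/d<\gamma<1/(d-1)$, where $1/0=\infty$, then $\widehat r_T$ converges to the constant $1$.

## 5. CONCLUDING REMARKS AND FUTURE WORK

Under (A.1), the long range behavior of the process has no effect on which levels are weakly consistent. These are determined by the law of the path on a bounded time interval. The same sojourn time determines the limit beyond the threshold whenever (N.1) holds.

We have not treated rates of convergence or the uniform norm. When $\tau_0(h_T)$ has exactly the order $Th_T^d$, Theorem 3.1 shows that consistency fails, but we do not find the limit of the error. For the ratio $\widehat r_T$, Condition (1.3) is sufficient but not necessary, and an exact criterion remains open.

## 6. PROOFS

A *mark* is a process $Z_t=Z_0\circ\theta_t$, where $Z_0$ is $\mathcal G_1$-measurable and $0\le Z_0\le1$. Only countably many marks are used in any proof, so null sets may depend on the mark. For integers $j$ and $\ell\ge1$ put

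$$
\nu_j=\int_{j-1}^jZ_t\,\delta_{X_t}\,dt,\qquad\kappa_j=\mathbb E[\nu_j\mid\mathcal G_{j-\ell}],\qquad g(x)=f(x)\,\mathbb E[Z_0\mid X_0=x].
$$

The random measure $\nu_j$ is $\mathcal G_{j+1}$-measurable. We identify densities with measures, write $\nu(\psi)=\int\psi\,d\nu$, and denote the total variation norm by $\|\cdot\|$. Finally, let

$$
e(\lambda)=\int(f-\lambda)_+\,dx,
$$

which tends to zero as $\lambda\to\infty$.

Let $\psi_j$ be $\mathcal G_{j-\ell}$-measurable random functions bounded by $B$. Along each residue class of $j$ modulo $\ell+1$, the variables $(\nu_j-\kappa_j)(\psi_j)$ are martingale differences bounded by $2B$. The inequality of Azuma (1967) therefore gives

$$
\mathbb P\Big(\Big|\frac1n\sum_{j=1}^n(\nu_j-\kappa_j)(\psi_j)\Big|>\epsilon\Big)\le2(\ell+1)\exp\Big\{-\frac{n\epsilon^2}{8B^2(\ell+1)^2}\Big\}.\tag{6.1}
$$

**Lemma 6.1.** *There are random variables $\varepsilon_\ell\ge0$ such that, almost surely, $\liminf_\ell\varepsilon_\ell=0$ and, for every $\ell$,*

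$$
\Big\|\sum_{j\in J}(\kappa_j-g)\Big\|\le\varepsilon_\ell|J|+o(n),
$$

*uniformly over intervals $J\subset\{1,\dots,n\}$.*

*Proof.* Let $p_j$ be the density of the absolutely continuous part of $\kappa_j$, and let $\kappa_j^s$ be its singular part. These sequences are stationary. Since $\kappa_j\le\pi_\ell\circ\theta_{j-\ell}$, we have $\mathbb E\|\kappa_j^s\|\le s_\ell$.

Averages of a stationary Bochner integrable sequence in a separable Banach space converge almost surely in norm (Krengel (1985), Section 4.2). Hence, almost surely,

$$
\frac1n\sum_{j=1}^np_j\to\bar p\ \text{ in }L_1,\qquad\frac1n\sum_{j=1}^n\|\kappa_j^s\|\to\sigma_\ell,
$$

where the limits may be random and $\mathbb E\sigma_\ell\le s_\ell$.

For a fixed bounded $\psi$, (6.1) and Birkhoff's theorem for the flow give $n^{-1}\sum_{j\le n}\kappa_j(\psi)\to g(\psi)$ almost surely. Letting $\psi$ run through a countable dense subset of the unit ball of $C_0(\mathbb R^d)$, we obtain $\|\bar p-g\|_1\le\sigma_\ell$.

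A sum over $J$ is a difference of two partial sums, so the asserted bound holds with $\varepsilon_\ell=2\sigma_\ell$. Fatou's lemma and (A.1) give $\liminf_\ell\varepsilon_\ell=0$. □

Fix integers $n,m,\ell\ge1$ and a Borel function $w$ with $B=B(w)<\infty$. Define

$$
a_{j,k}=\frac{\nu_j(w_k)}{nh^d}\quad(1\le j\le n),\qquad g_k=\frac{g(w_k)}{h^d},\qquad V_k=\sum_{j=1}^na_{j,k}-g_k,
$$

and set $a_{j,k}=0$ for $j\le0$. Using $g\le f\le\lambda+(f-\lambda)_+$ for the last bound, we have

$$
\sum_kh^d|a_{j,k}|\le\frac Bn,\qquad\sum_kh^d|g_k|\le B,\qquad\sum_kh^d(|g_k|-B\lambda)_+\le Be(\lambda).\tag{6.2}
$$

Let $F(v)=\sqrt{1+v^2}-1$. Then $0\le F(v)\le|v|$, $|F'|\le1$ and $F''(v)=(1+v^2)^{-3/2}\le1$. Put

$$
y_{j,k}=\sum_{i<j-\ell}a_{i,k}-\frac jng_k,\qquad z_{j,k}=\sum_{i<j}a_{i,k}-\frac jng_k,\qquad\psi_j=\sum_kF'(y_{j,k})\,w_k .
$$

The function $\psi_j$ is $\mathcal G_{j-\ell}$-measurable and bounded by $B$. Thus (6.1) applies to

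$$
M_\ell(n,m)=\frac1n\sum_{j=1}^n(\nu_j-\kappa_j)(\psi_j).
$$

The interaction of each unit of time with itself and its recent past is measured by

$$
W_\ell(n,m)=\sum_{j=1}^n\sum_kh^d\int_0^{a_{j,k}}\big(F'(z_{j,k}+s)-F'(y_{j,k})\big)\,ds .
$$

The next lemma is the main step.

**Lemma 6.2.** *Almost surely, for every $\ell$,*

$$
\limsup_{n\to\infty}\ \sup_m\Big|\sum_kh^dF(V_k)-W_\ell(n,m)-M_\ell(n,m)\Big|\le3B\varepsilon_\ell .
$$

*Proof.* We have $z_{1,k}+g_k/n=0$, $z_{j,k}+a_{j,k}=z_{j+1,k}+g_k/n$ and $z_{n,k}+a_{n,k}=V_k$. Telescoping gives

$$
F(V_k)=\sum_{j=1}^n\int_{g_k/n}^{a_{j,k}}F'(z_{j,k}+s)\,ds .
$$

Add and subtract $F'(y_{j,k})$ in the integrand, multiply by $h^d$ and sum over $k$. All series converge absolutely by (6.2), and we obtain

$$
\sum_kh^dF(V_k)=W_\ell+M_\ell+I_1-I_2,
$$

where

$$
I_1=\frac1n\sum_{j=1}^n(\kappa_j-g)(\psi_j),\qquad I_2=\sum_{j=1}^n\sum_kh^d\int_0^{g_k/n}\big(F'(z_{j,k}+s)-F'(y_{j,k})\big)\,ds .
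$$

The integrand in $I_2$ is bounded in absolute value by $2\wedge\big(\sum_{i=j-\ell}^{j-1}|a_{i,k}|+|g_k|/n\big)$. Writing $|g_k|\le B\lambda+(|g_k|-B\lambda)_+$ and using (6.2), we get

$$
|I_2|\le\frac{B^2\lambda(\ell+1)}n+2Be(\lambda).
$$

Hence $I_2\to0$ uniformly in $m$.

For $I_1$, note that $y_{j+1,k}-y_{j,k}=a_{j-\ell,k}-g_k/n$. By (6.2),

$$
\|\psi_{j+1}-\psi_j\|_1\le2B^2/n.
$$

Split $\{1,\dots,n\}$ into at most $N$ intervals $J$, each with at most $\lceil n/N\rceil$ elements. The function $\Xi_J=\max_{j\in J}|\psi_j-\psi_{\min J}|$ satisfies $\Xi_J\le2B$ and $\|\Xi_J\|_1\le2B^2/N$. Therefore

$$
g(\Xi_J)\le2B^2\lambda/N+2Be(\lambda).
$$

Put $\rho_J=\|\sum_{j\in J}(\kappa_j-g)\|$. Since $\kappa_j$ and $g$ are nonnegative,

$$
\Big|\sum_{j\in J}(\kappa_j-g)(\psi_j)\Big|\le B\rho_J+\sum_{j\in J}(\kappa_j+g)(\Xi_J)\le3B\rho_J+2|J|\,g(\Xi_J).
$$

Summing over $J$ and applying Lemma 6.1 gives

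$$
\limsup_n\sup_m|I_1|\le3B\varepsilon_\ell+4B^2\lambda/N+4Be(\lambda).
$$

Let $N\to\infty$ and then $\lambda\to\infty$. □

We next express the sojourn times through cells. Put

$$
Q_k=h(k+[0,1)^d),\qquad b_{j,k}=\frac{\nu_j(Q_k)}{nh^d},\qquad G(b)=b\wedge b^2,\qquad\Gamma(n,m)=\sum_{j=1}^n\sum_kh^dG(b_{j,k}).
$$

For $b,b'\ge0$,

$$
b\,(1\wedge b')\le G(\max(b,b'))\le G(b)+G(b').\tag{6.3}
$$

**Lemma 6.3.** *For every mark,*

$$
\Gamma(n,m)\le\frac1n\int_0^nZ_t\big(1\wedge R_t(n,m)\big)\,dt.
$$

*For $Z\equiv1$ we also have $\Lambda(n,m)\le2\cdot3^{d+1}\Gamma(n,m)$.*

*Proof.* If $t\in(j-1,j]$ and $X_t\in Q_k$, then $R_t(n,m)\ge b_{j,k}$. Integration gives the first bound. If also $Z\equiv1$ and $2\le j\le n-1$, then

$$
R_t(n,m)\le\sum_{|i-j|\le1}\ \sum_{|k'-k|\le1}b_{i,k'}.
$$

The second bound follows from the subadditivity of $b\mapsto1\wedge b$ and (6.3). □

Call a sequence $(n_i,m_i)$ *regular* at a sample point, for a given mark and function $w$, if $n_i,m_i\to\infty$ and $M_\ell(n_i,m_i)\to0$ for every $\ell$. We omit the index $i$ below.

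**Lemma 6.4.** *Let $w=\phi$, and let $\widehat g$ be the estimator* (1.1) *with $T=n$ and with the factor $Z_t$ inserted in the integral. Almost surely, along every regular sequence, $\Gamma\to0$ implies $\|\widehat g-g\|_1\to0$.*

*Proof.* By (W.1), $|a_{j,k}|\le\|\phi\|_\infty\sum_{|k'-k|\le L}b_{j,k'}$. Together with (6.3), this gives

$$
|W_\ell|\le\sum_{j,k}h^d|a_{j,k}|\Big(2\wedge\sum_{i=j-\ell}^j|a_{i,k}|\Big)\le C_\ell\,\Gamma,
$$

where $C_\ell$ depends only on $\ell$, $d$ and $\phi$. By Lemma 6.2, $\limsup\sum_kh^dF(V_k)\le3B\varepsilon_\ell$ for every $\ell$. Hence this sum tends to zero.

For every $\epsilon>0$ there is $C_\epsilon$ such that $|v|\le\epsilon+C_\epsilon F(v)$. For an integer $\rho>L$, treat the indices with $|hk|\le\rho$ and $|hk|>\rho$ separately to get

$$
\begin{aligned}
\sum_kh^d|V_k|\le{}&(2\rho+1)^d\epsilon+C_\epsilon\sum_kh^dF(V_k)\\
&+\frac Bn\int_0^n\mathbf 1\{|X_t|\ge\rho-L\}\,dt+B\,\mathbb P(|X_0|\ge\rho-L).
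\end{aligned}
$$

Apply Birkhoff's theorem, then let $\epsilon\to0$ and $\rho\to\infty$. This shows that $\sum_kh^d|V_k|\to0$. Since $\widehat g-P_mg=\sum_kV_k\phi_k$, the lemma follows from (2.2). □

For the converse we must exclude cancellation due to the negative values of $\phi$. Following Walter and Shen (1998), put

$$
w^*(x)=\sum_{q\in\mathbb Z^d}e^{-\eta|q|}\phi(x-q),
$$

where $\eta>0$ is so small that $(e^{\eta L}-1)B(\phi)\le1/2$. By (W.1) and (W.2),

$$
|e^{\eta|x|}w^*(x)-1|=\Big|\sum_q\big(e^{\eta(|x|-|q|)}-1\big)\phi(x-q)\Big|\le\frac12 .
$$

Thus $w^*>0$, $B(w^*)<\infty$, and $w^*\ge c:=e^{-\eta}/2$ on $[0,1)^d$.

**Lemma 6.5.** *Let $Z\equiv1$ and $w=w^*$. Almost surely, along every regular sequence, $\|\widehat f_{n,m}-f\|_1\to0$ implies $\Gamma\to0$.*

*Proof.* Let $V_k^\phi$ denote $V_k$ formed with $\phi$ in place of $w^*$. By orthonormality, $V_k^\phi=h^{-d}\int\phi_k(\widehat f_{n,m}-f)$. Also $V_k=\sum_qe^{-\eta|q|}V^\phi_{k+q}$. Therefore

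$$
\sum_kh^d|V_k|\le B(\phi)\Big(\sum_qe^{-\eta|q|}\Big)\|\widehat f_{n,m}-f\|_1\to0.\tag{6.4}
$$

Since $F(v)\le|v|$, Lemma 6.2 yields $\limsup W_\ell\le3B\varepsilon_\ell$.

We have $a_{j,k}\ge cb_{j,k}\ge0$ and $z_{j,k}\ge y_{j,k}$. As $F'$ is increasing, every integral in $W_\ell$ is nonnegative. Put $U_k=\sum_ja_{j,k}$, fix $\lambda>0$, and call $k$ *good* if $\max(U_k,g_k)\le\lambda$.

If $k$ is good and $0\le s\le a_{j,k}$, then $z_{j,k}+s\in[-g_k,U_k]\subset[-\lambda,\lambda]$. Consequently

$$
\int_0^{a_{j,k}}\big(F'(z_{j,k}+s)-F'(y_{j,k})\big)ds\ge\frac{a_{j,k}^2}{2(1+\lambda^2)^{3/2}}\ge c_\lambda G(b_{j,k}),
$$

where $c_\lambda=c^2(1+\lambda^2)^{-3/2}/2$ does not depend on $\ell$.

If $k$ is not good, then

$$
c\sum_jG(b_{j,k})\le U_k\le2\big(\max(U_k,g_k)-\lambda/2\big)\le2|V_k|+2(g_k-\lambda/2)_+ .
$$

Sum over $k$ and use (6.2) and (6.4) to obtain

$$
\limsup\Gamma\le\frac{3B\varepsilon_\ell}{c_\lambda}+\frac{2B}c\,e\Big(\frac\lambda{2B}\Big).
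$$

Take the infimum over $\ell$, and then let $\lambda\to\infty$. □

### *Proof of Theorems 3.1 and 3.2*

Replacing $T$ by $n=\lfloor T\rfloor$ changes $\widehat f_{T,m}$ in $L_1$, and also $\Lambda(T,m)$, by $O(1/T)$ uniformly in $m$. Take $Z\equiv1$. Lemmas 6.3–6.5 show that, almost surely, along every sequence for which $(\lfloor T_i\rfloor,m_i)$ is regular for both $\phi$ and $w^*$,

$$
\|\widehat f_{T_i,m_i}-f\|_1\to0\quad\Longleftrightarrow\quad\Lambda(T_i,m_i)\to0.\tag{6.5}
$$

Inequality (6.1) supplies regular sequences in two ways, for any mark and any $w$.

(R.1) A deterministic sequence with $n_i\ge i$ and $m_i\to\infty$ is almost surely regular, by the Borel–Cantelli lemma.

(R.2) Almost surely, all sequences with $n_i,m_i\to\infty$ and $\log m_i=o(n_i)$ are regular. Indeed, for fixed $\ell$ and rational $\epsilon>0$, the bound (6.1) has the form $Ce^{-c'n}$ with $c'>0$. It is therefore summable over all pairs $(n,m)$ with $m\le e^{c'n/2}$.

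By (R.1), (6.5) and the subsequence criterion for convergence in probability, statement (i) of Theorem 3.1 is equivalent to $\Lambda(T,m(T))\to0$ in probability. We have $0\le\Lambda\le1$ and

$$
\mathbb E\Lambda(T,m)=(1-2/T)\,\mathbb E[1\wedge R_0(T,m)],
$$

so this is equivalent to (iii). Statements (i) and (ii) are equivalent because $\|\widehat f_T\|_1\le B(\phi)^2$.

The equivalence in Theorem 3.2 follows from (6.5) and (R.2). For its last assertion we use an argument of Maker (1940). If $0\le\zeta_T\le\zeta$, $\mathbb E\zeta<\infty$ and $\zeta_T\to0$ almost surely, then

$$
\frac1T\int_0^T\zeta_T\circ\theta_t\,dt\to0\quad\text{almost surely}.\tag{6.6}
$$

To see this, apply Birkhoff's theorem to $\sup_{T\ge S}\zeta_T$ and let $S\to\infty$. In our applications $\zeta_T$ is continuous in $T$ on each level set of $m(\cdot)$, so this supremum is measurable. Taking $\zeta_T=1\wedge R_0(T,m(T))$ completes the proof. □

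**Remark 6.6.** Condition (C.1) of Bouzebda *et al.* (2015) concerns the conditional densities $f_t$ of $X_t$ given $\mathcal F_{t-\delta}$, where $\mathcal F_t=\sigma(X_s:0\le s\le t)$. It implies that $T^{-1}\int_0^Tf_t\,dt\to f$ pointwise, almost surely. In that case take $Z\equiv1$, $\ell\ge\delta+1$ and $\kappa_j=\int_{j-1}^jf_t\,dt$. Our functions $\psi_j$ are $\mathcal F_{j-\ell}$-measurable, so (6.1) still holds. Lemma 6.1 holds with $\varepsilon_\ell=0$ by Scheffé's lemma. The proofs above use (A.1) nowhere else.

### *Proof of Corollary 3.3*

(a) Since $\tau_0(h)\le2$, the first assertion follows from Theorem 3.2. Moreover $\tau_0(h)\downarrow\tau_0(0)$ as $h\downarrow0$. If this limit is positive with positive probability, (iii) forces $Th_T^d\to\infty$. Otherwise (iii) holds for the levels with $1\le Th_T^d<2^d$.

(b) Fix a path. At a time $t$ where it is differentiable, $\liminf_{h\to0}\tau_t(h)/h>0$.

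For an upper bound, let $u$ be a coordinate of the path and $J$ an interval with integer endpoints. The image under $u$ of Lebesgue measure on $J$ has a finite derivative outside a Lebesgue null set $\mathcal N$. If a real function is differentiable on a set and maps it into a null set, then its derivative vanishes almost everywhere on that set (Serrin and Varberg (1969)). Hence $u(t)\notin\mathcal N$ for almost every $t$ with $u'(t)\ne0$. For such $t$ with $[t-1,t+1]\subset J$, we get $\tau_t(h)=O(h)$.

By Fubini's theorem and stationarity, $\tau_0(h)$ has exact order $h$ almost surely. Now apply Theorems 3.1 and 3.2. For $d\ge2$, the condition $Th_T^{d-1}\to\infty$ implies $m(T)=O(\log T)$.

(c) Put

$$
q(h)=\int_0^1(1\wedge h^ds^{-\alpha d})\,ds,\qquad\tau^+=\int_0^1\mathbf 1\{|X_s-X_0|\le h\}\,ds .
$$

By (A.2), $\mathbb E\tau_0(h)=2\mathbb E\tau^+$ has exact order $q(h)$. Write $(\tau^+)^2$ as twice an integral over $s<t$ and condition on $\mathcal G_s$. This gives $\mathbb E(\tau^+)^2\le C'q(h)\,\mathbb E\tau^+$. By the Paley–Zygmund inequality, $\mathbb P(\tau_0(h)\ge c'q(h))\ge c'$ for some $c'>0$ independent of $h$.

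With Markov's inequality, this shows that (iii) is equivalent to $q(h_T)=o(Th_T^d)$. Finally, $q(h)$ has order $h^{1/\alpha}$, $h^d\log(1/h)$ or $h^d$ according as $\alpha d>1$, $\alpha d=1$ or $\alpha d<1$.

(d) A finite measure on $\mathbb R^d$ has a finite derivative Lebesgue almost everywhere, and an infinite derivative almost everywhere for its singular part. If a local time exists, it follows by Fubini's theorem and stationarity that $\tau_0(h)=O(h^d)$ almost surely. Then (iii) always holds. Otherwise $\tau_0(h)/h^d\to\infty$ with positive probability, and (iii) fails when $m(T)$ grows fast enough. □

### *Proof of Proposition 3.4*

Put $m_i=4^i$ and $T_i=2^{m_i/2}$, and let $m(T)=m_i$ for $T_i\le T<T_{i+1}$. On this range $h=T_i^{-2}$ and $2^{m_{i-1}}=T_i^{1/2}$.

Take independent random variables $V$, $\xi_j$ and $\eta_{i,j}$, for $i\ge1$ and $j\in\mathbb Z$. The variables $V$ and $\xi_j$ are uniform on $[0,1)$, and $\eta_{i,j}$ is Bernoulli with parameter $1/(iT_i)$. Call $j$ *$i$-frozen* if $\eta_{i,l}=1$ for some $l\in(j-2T_i,j]$. This event has probability at most $2/i$.

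For $s\in[0,1)$, obtain $u_j(s)$ from $s$ by replacing its binary digits of ranks $m_{i-1}+1,\dots,m_i$ with zeros, for every $i$ such that $j$ is $i$-frozen. Define

$$
X_t=\xi_j+u_j(s)\pmod1\qquad\text{when }t+V=j+s,\quad0\le s<1 .
$$

This process is a factor of the suspension of a Bernoulli shift, so it is stationary and ergodic. Because of the term $\xi_j$, the variable $X_t$ is uniform and independent of the past up to time $t-1$. In particular (A.1) holds.

Let $T_i\le T<T_{i+1}$. With probability at least $1-6/i$, none of $j=-1,0,1$ is $i$-frozen. Each of these $u_j$ then spends time at most $2^{m_{i-1}}h$ in any dyadic interval of length $h$. An arc of length $2h$ meets at most three such intervals, so

$$
\frac{\tau_0(h)}{Th}\le9T_i^{-1/2}.
$$

Theorem 3.1 gives weak consistency.

The events $E_i=\{\eta_{i,l}=1\text{ for some }l\in(-T_i,0]\}$ are independent, and $\mathbb P(E_i)\ge1-e^{-1/i}$. Hence infinitely many of them occur almost surely. On $E_i$, every $j\in\{0,\dots,T_i\}$ is $i$-frozen. The path on $[0,T_i]$ is then contained in $(T_i+1)T_i^{1/2}$ arcs of length $T_i^{-2}$. Thus $\widehat f_{T_i}$ vanishes outside a set of measure $O(T_i^{-1/2})$, and $\|\widehat f_{T_i}-f\|_1\ge1-o(1)$ along these indices. □

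### *Proof of Theorems 3.5 and 4.1*

In proving the assertions about $\widehat H_T$, we may assume by linearity that $\varphi\ge0$. Write $R_t=R_t(T,m(T))$, $h=h_T$, $B=B(\phi)$ and

$$
\zeta_T=\mathbf 1_A(1\wedge R_0)+\varphi(Y_0)\mathbf 1_{A^c}(1\wedge R_0^{-1}),\qquad\bar\zeta_T=\frac1T\int_0^T\zeta_T\circ\theta_t\,dt .
$$

Under (N.1), $\mathbb E\bar\zeta_T=\mathbb E\zeta_T\to0$ by dominated convergence. Under its almost sure version, $\bar\zeta_T\to0$ almost surely by (6.6).

Consider the marks given by $Z_0=\mathbf 1_A(\varphi(Y_0)\wedge q)/q$, for $q\in\mathbb N$. By (R.1) and the subsequence criterion in the first case, and by (R.2) in the second, it suffices to argue pathwise. We do so along a sequence on which $\bar\zeta_T\to0$ and which is regular for these marks with $w=\phi$.

Fix $\lambda\ge1$. Write $\widehat H_T=\widehat H^{(1)}+\widehat H^{(2)}+\widehat H^{(3)}$, where the three terms are the integrals over:

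1. the times $t$ with $\theta_t\omega\in A$;
2. the times $t\in[1,T-1]$ with $\theta_t\omega\notin A$ and $R_t\ge\lambda$;
3. the remaining times.

For each of the marks above, Lemma 6.3 gives $\Gamma(\lfloor T\rfloor,m(T))\le4\bar\zeta_T\to0$, so Lemma 6.4 applies. Bounding the truncation error by (2.1) and Birkhoff's theorem, we find

$$
\limsup\|\widehat H^{(1)}-H_A\|_1\le(B^2+1)\,\mathbb E(\varphi(Y_0)-q)_+ .
$$

Since $q$ is arbitrary, $\widehat H^{(1)}\to H_A$ in $L_1$. If $\mathbb P(A)=1$, the other two terms vanish almost surely, and the $L_1$ assertion is proved.

Among the points $X_t$ contributing to $\widehat H^{(2)}$, choose a maximal family with mutual distances greater than $2h$. The closed balls of radius $h$ around them are disjoint. The path spends time at least $\lambda Th^d$ in each of them during $[0,T]$, so there are at most $1/(\lambda h^d)$ such balls. The function $\widehat H^{(2)}$ vanishes at distance greater than $(2L+2)h$ from their centers. It therefore vanishes outside a set of measure at most $(4L+4)^d/\lambda$.

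Since $\mathbf 1\{R_t<\lambda\}\le\lambda(1\wedge R_t^{-1})$, we have

$$
\|\widehat H^{(3)}\|_1\le B^2\Big(\lambda\bar\zeta_T+\frac1T\int_{[0,1]\cup[T-1,T]}\varphi(Y_t)\,dt\Big)\to0,
$$

where the last integral is handled by Birkhoff's theorem. Altogether,

$$
\limsup\int1\wedge|\widehat H_T-H_A|\,dx\le\frac{(4L+4)^d}\lambda .
$$

Letting $\lambda\to\infty$ proves the assertion about $\widehat H_T$. The choice $\varphi\equiv1$ gives the same assertion for $\widehat f_T$ and $f_A$. Along subsequences, numerator and denominator converge Lebesgue almost everywhere. Dominated convergence for the finite measure $f_A\,dx$ then gives the assertion about $\widehat r_T$.

Finally, under the assumptions of Theorem 3.5, the variable $D$ is $\mathcal G_1$-measurable, $\log m(T)=o(T)$, and almost surely

$$
\frac{\log R_0(T,m(T))}{\log h_T}\to D-d+\frac1\gamma\ne0 .
$$

Hence (N.1) holds almost surely with $A=\{D>d-1/\gamma\}$. This completes the proof of Theorem 4.1, and its case $\varphi\equiv1$ gives Theorem 3.5. □
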